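# ON THE COMPLEXITY OF THE DISCRETE MAXIMUM PRINCIPLE FOR NONSINGULAR LINEAR SYSTEMS WITH ONE BOUNDED INPUT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The maximum principle for multi-stage processes took its correct form in the 1960s. Halkin [1] and Jordan and Polak [2] clarified how much of Pontryagin's theorem survives in discrete time. Arimoto [3] proved that optimal decisions maximize the Hamiltonian under a convexity condition of Filippov's type, and showed by an example that even a local maximum can fail without it. His example has a linear equation, a bounded scalar decision and an indefinite quadratic cost.

The practical appeal of the principle is that it replaces a search over $N$ decisions by a boundary value problem with only as many unknowns as the state has coordinates. We ask whether this problem can be solved efficiently, for processes like that example, when the convexity condition does hold.

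Recently, Fearnley, Goldberg, Hollender and Savani showed that finding an approximate stationary point of a smooth function on a square [4], or an exact one of a quadratic on a cube [5], is complete for the class CLS = PPAD ∩ PLS. Under various cryptographic assumptions such problems have no polynomial algorithm (see [5]). The hardness persists for unary coefficients [6] and for Hessians with two negative eigenvalues [7]. For global minimization, Del Pia and Khajavirad [8] found a threshold in the treewidth. The results [5]–[7] put no bound on the state dimension of a process generating the quadratic.

In the present paper we fix an arbitrary rational system $x_{t+1}=Ax_t+bu_t$, $|u_t|\le 1$, with $A$ nonsingular. The cost of a stage is a quadratic in the state, of any signature, plus a strictly convex quadratic in the decision. It may vary with time and is written in binary. We show that the difficulty of solving the maximum principle exactly depends only on the rank $\rho$ of the controllability matrix. In Section 4 the case $\rho\le1$ is solved in $O(N^2)$ arithmetic operations. In Section 6 we prove the main result, Theorem 3: **for every such system with $\rho\ge2$ the problem is CLS-complete.** Thus the maximum principle for the double integrator is already as hard as the Kuhn–Tucker conditions of a general quadratic program on a cube.

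The obstacle is that the two variables of the hard functions in [4] fill a two-dimensional state and leave no room for computation. Section 5 builds these functions from invertible shears of the plane. It draws on Smale's horseshoe [9], Moore's encoding of a tape in two coordinates [10], and Bennett's device of undoing a computation [11]. Undoing a nonsmooth step in an optimization problem normally creates false stationary points. Section 6 prevents this by pairs of gates whose effects on the costate cancel. The cost of a single gate is adapted from [5], and Lemma 3 extends an idea used by Yarotsky [12]. The last section shows that the nonsingularity of $A$ is needed.

## 2. PROBLEM STATEMENT

Fix a nonsingular rational $n\times n$ matrix $A$ and a rational $n$-vector $b$, and put

$$\rho=\operatorname{rank}(b,Ab,\dots,A^{n-1}b).$$

Consider the process

$$x_{t+1}=Ax_t+bu_t,\qquad |u_t|\le1,\qquad t=0,\dots,N-1,\tag{2.1}$$

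with the cost

$$J(u)=\sum_{t=0}^{N-1}\alpha_t(x_t,u_t),\qquad \alpha_t(x,u)=Q_t(x)+\tfrac12r_tu^2+c_tu,\tag{2.2}$$

where $Q_t$ is any polynomial of degree at most two and $r_t>0$. The Hamiltonian and the costate are defined by

$$H_t(x,p,u)=-\alpha_t(x,u)+p^{T}(Ax+bu),$$

$$p_{t-1}=A^{T}p_t-\nabla Q_t(x_t),\qquad p_{N-1}=0.\tag{2.3}$$

We call an admissible sequence $u$ an *extremal* if, for every $t$,

$$H_t(x_t,p_t,u_t)\ge H_t(x_t,p_t,v)\qquad\text{for all } |v|\le1.\tag{2.4}$$

Condition 3 of [3] holds here, so every optimal sequence is an extremal.

**Problem 1.** Given $x_0$ and $Q_t,r_t,c_t$ for $t=0,\dots,N-1$, with rational entries written in binary, find a rational extremal.

The pair $(A,b)$ is not part of the input.

## 3. PRELIMINARY FORMULATIONS

We write $|\cdot|$ for the Euclidean norm and $s_+=\max(s,0)$. Let $F$ be differentiable on a product of closed intervals. A point $v$ of the product is *$\tau$-stationary* if, for each $i$,

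- $\partial_iF(v)\le\tau$ unless $v_i$ is the lower end of its interval, and
- $\partial_iF(v)\ge-\tau$ unless $v_i$ is the upper end.

For $\tau=0$ we say *stationary*. Since $\partial J/\partial u_t=-\partial H_t/\partial u_t$ and $H_t$ is concave in $u_t$, the extremals are exactly the stationary points of $J$ on $[-1,1]^N$.

We use three known facts.

**Fact 1** ([4], Theorem 4.1). It is CLS-hard to find an $\varepsilon$-stationary point of $F$ on $[0,1]^2$, given positive rationals $\varepsilon,L$ and a well-behaved arithmetic circuit for $F$. This holds under the promise that $F$ is continuously differentiable and that $F$ and $\nabla F$ are $L$-Lipschitz. Such a circuit can be evaluated at rational points in polynomial time.

**Fact 2** ([5]). Finding an exact stationary point of a rational quadratic on a cube is in CLS.

**Fact 3** ([13], Chapter 13). There is a polynomial $P$ with the following property. If a rational system of linear inequalities of length $s$ is solvable after each inequality is relaxed by $2^{-P(s)}$, then it is solvable, and a solution can be found in polynomial time.

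The letter $C$ denotes a bound $2^{P(s)}$, where $P$ is a fixed polynomial and $s$ is the length of the data constructed so far. It may change from line to line, but it never depends on a parameter that has yet to be chosen. A parameter called small or large is chosen relative to such bounds, and so has polynomially many digits. Only a fixed number of successive choices occur. Hence every construction below takes polynomial time.

## 4. SYSTEMS OF RANK AT MOST ONE

The following argument combines shooting with Megiddo's parametric search [14].

**Theorem 1.** *If $\rho\le1$, Problem 1 can be solved by $O(N^2)$ arithmetic operations and comparisons on numbers of polynomial length.*

*Proof.* We have $Ab=ab$ for some $a\ne0$. Thus $x_t=A^tx_0+\xi_tb$, where $\xi_0=0$ and $\xi_{t+1}=a\xi_t+u_t$. Put $q_t(\xi)=Q_t(A^tx_0+\xi b)$ and $\pi_t=p_t^{T}b$. Then (2.3) and (2.4) become

$$\pi_t=\frac{\pi_{t-1}+q_t'(\xi_t)}{a},\qquad u_t=\operatorname{sat}\frac{\pi_t-c_t}{r_t},\qquad \pi_{N-1}=0,\tag{4.1}$$

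where sat is the projection onto $[-1,1]$.

Without the last equation, every variable is a continuous function of $s=\pi_0$. The $\xi_t$ are bounded independently of $s$, so $\pi_{N-1}(s)-a^{1-N}s$ has an explicit bound. This gives an interval at whose ends $\pi_{N-1}$ has opposite signs.

Suppose that $\xi_0,\pi_0,\dots,\xi_t,\pi_t$ are known affine functions on such an interval. Then $u_t$ has at most two breakpoints in it. Evaluate $\pi_{N-1}$ there, in $O(N)$ operations. Either we find a zero, or we obtain a subinterval with a change of sign on which $u_t,\xi_{t+1},\pi_{t+1}$ are affine. After $N-1$ rounds one linear equation remains.

The coefficients of the affine functions come from linear recurrences in the data. Each test point is a ratio of such coefficients, and its evaluation is another linear recurrence. Hence all lengths are polynomial. ∎

## 5. APPROXIMATION BY SHEARS

Points of the plane are written $z=(\xi,\eta)$. A *profile* is a continuously differentiable, piecewise quadratic function $g$ which is constant on each of its two unbounded pieces. It is given by a finite list of rational knots and coefficients. A *shear* is a map

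$$(\xi,\eta)\mapsto(\xi,\eta+g(\xi))\qquad\text{or}\qquad(\xi,\eta)\mapsto(\xi+g(\eta),\eta)$$

with a profile $g$. A *word* is a composition of shears. Its inverse is a word, it moves each point by at most $C$, and its Lipschitz constant is at most $C$.

A *shear sum* is a function

$$G(z)=\sum_{k=0}^{K}h_k(\xi_k),\qquad z_0=z,\quad z_k=\Phi_k(z_{k-1}),\tag{5.1}$$

where the $\Phi_k$ are shears and the $h_k'$ are profiles. Composition with a word gives another shear sum. So does a linear combination of shear sums, since after each term we can return to $z$ by the inverse shears. This at most doubles the total number of shears.

**Theorem 2.** *Given $F,L,\varepsilon$ as in Fact 1, one can construct in polynomial time a square $\Omega$ and a shear sum $G$ such that*

$$|\nabla G(z)-(\nabla F)(\pi(z))|\le\varepsilon/2\qquad(z\in\Omega),$$

*where $\pi$ is the translation and positive scaling that takes $\Omega$ onto $[0,1]^2$.*

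*Proof.* Let $\beta$ be the centered quadratic B-spline with knot spacing $1/8$. It is nonnegative, its support is $[-3/16,3/16]$, and $\sum_i\beta(\xi-i/8)=1$. Put $D=8\cdot2^k-1$, $\Omega=[1/8,(D-1)/8]^2$, and

$$S(\xi,\eta)=\sum_{i,j=0}^{D}c_{ij}\,\beta(\xi-i/8)\,\beta(\eta-j/8).$$

Here $c_{ij}\ge0$ is the number $\frac D8\,[F(i/D,j/D)-F(0,0)+2L]$, rounded to a fixed number of binary places with error at most $\varepsilon/200$.

By the differentiation formula for B-splines, $\partial S/\partial\xi$ at $z\in\Omega$ is a convex combination of numbers $8(c_{i+1,j}-c_{ij})$ for which $(i/D,j/D)$ is within $O(1/D)$ of $\pi(z)$. The same holds for the other derivative. For large $k$ the mean value theorem therefore gives $|\nabla S-(\nabla F)\circ\pi|\le\varepsilon/4$ on $\Omega$.

Split the sum according to the residues of $i,j$ modulo 8 and the binary digits of $c_{ij}$. Then $S$ is a linear combination of polynomially many translates of functions

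$$S_\chi(\xi,\eta)=\sum_{0\le i,j<2^k}\chi(i,j)\,\beta(\xi-i)\,\beta(\eta-j),\tag{5.2}$$

where $\chi$ takes the values $0,1$ and is computed by a Boolean circuit that we can construct. Apply Lemma 1 below to each of them. ∎

**Lemma 1.** *Given a circuit $\chi$ and rationals $R,\tau>0$, one can construct a shear sum whose gradient is within $\tau$ of $\nabla S_\chi$ for $|z|\le R$.*

*Proof.* The *cell* of a point $m\in\mathbb Z^2$ is $m+[-\frac15,\frac15]^2$. Fix a profile $\sigma$ equal to $0$ on $(-\infty,-\frac15]$ and to $1$ on $[\frac15,\infty)$. A *switch* is a shear with profile $c\,\sigma(\,\cdot-\theta)$, where $c$ is an integer. It is *regular* if $\theta\in\mathbb Z+\frac12$. A regular switch translates every cell onto a cell. On the lattice it adds $c$ to one coordinate when the other exceeds $\theta$.

Let $X,Y$ be positive integers. On lattice points with $0\le\xi<2X$ and $0\le\eta<Y$, the two successive switches

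$$\eta\leftarrow\eta+Y\sigma(\xi-X+\tfrac12),\qquad \xi\leftarrow\xi-X\sigma(\eta-Y+\tfrac12)\tag{5.3}$$

remove the leading digit of $\xi$, of weight $X$, and write it into $\eta$ with weight $Y$. We call this a *transfer*. The coordinates may exchange roles.

*Step 1: a column of bumps.* Start from the points $(s,0)$, $0\le s<4^k$. Transfer the $2k$ binary digits of $\xi$ into $\eta$ with weights $Y=4,4^2,\dots,4^{2k}$. In the second switch of (5.3), however, use the integer threshold $Y/2$. Our points have $\eta\le Y/2-1$ or $\eta\ge Y$ at that moment, so their motion is unchanged. Call the resulting word $\Gamma$. It takes $(s,0)$ to a point $(0,\eta_s)$, and it is a translation on $(s,0)+[-\frac3{10},\frac3{10}]^2$.

Each switch of $\Gamma$ maps the set

$$\mathcal N=\{\operatorname{dist}(\eta,\mathbb Z)\le\tfrac15\}\cup\{\operatorname{dist}(\xi,\mathbb Z+\tfrac12)\le\tfrac15\}$$

into itself. Indeed, a point in the transition zone of the switch keeps the coordinate that puts it in $\mathcal N$, and any other point moves by an integer vector. Hence $\Gamma$ maps the whole strip $\Sigma=\{|\eta|\le\frac15\}$ into $\mathcal N$. It follows that $\Gamma(\Sigma)\cap\{|\xi|\le\frac15\}$ lies in the cells of the points $(0,j)$ with $|j|\le C$.

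Let $h'=\beta$ and let $\delta$ be small. Put

$$\Theta_0(\xi,\eta)=(\xi+\delta\beta(\eta),\eta),\qquad \Theta=\Gamma\Theta_0\Gamma^{-1},\qquad M(z)=\frac{h(\Theta^{(1)}(z))-h(\xi)}{\delta},$$

where $\Theta^{(1)}$ is the first component. Then $M$ is a shear sum. The map $\Theta$ is the identity outside $\Gamma(\Sigma)$, and moves every point by less than $\frac15-\frac3{16}$. Since $h$ is constant on either side of $[-\frac3{16},\frac3{16}]$, the function $M$ vanishes outside the cells just described. On the cell of $(0,\eta_s)$, in coordinates centered there, it equals

$$M_0(\xi,\eta)=\frac{h(\xi+\delta\beta(\eta))-h(\xi)}{\delta}.$$

This function is supported in the interior of the cell. Its gradient is within $O(\delta)$ of that of $\beta(\xi)\beta(\eta)$.

*Step 2: a square array.* By regular switches, transfer the digits of $\eta_s$ into $\xi$ with weights $1,2,\dots,2^{2k-1}$. Then transfer the $k$ leading digits back with weights $1,2,\dots,2^{k-1}$. This word $\Delta$ maps the points $(0,\eta_s)$ onto $\{0,\dots,2^k-1\}^2$. Thus $M_1=M\circ\Delta^{-1}$ is a translate of $M_0$ on each cell of this array. It vanishes outside the cells of the lattice points with $|m|\le C_0$, for a known bound $C_0$. Extend $\chi$ by zero to those of these points that are not in the array.

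*Step 3: evaluation of $\chi$.* We construct a word $\Psi$ of regular switches and integer translations such that $\Psi(m)$ has first coordinate $\chi(m)$ whenever $|m|\le C_0$.

Translate so that both coordinates are nonnegative. Express $\chi$ in terms of their binary digits by a circuit of $K-1$ NAND gates. Transfer the digits of $\xi$ to the top of $\eta$. Then transfer all digits of $\eta$ into $\xi$ with weights $4^K,4^{K+1},\dots$. Now $\eta=0$.

From here on we can add any integer $c$ to $\xi$ conditionally on $\xi>\theta$, for any $\theta\in\mathbb Z+\frac12$. First add $Y$ to $\eta$ if $\xi>\theta$, and then add $c$ to $\xi$ if $\eta>Y-\frac12$. In successive operations take $Y=1,2,4,\dots$.

Assign the weights $4^{K-1},\dots,4$ to the gates, in order of evaluation. For an input or gate of weight $W$, let $W^*$ be the sum of the weights of the gates that it feeds, with multiplicity, plus 1 if it is the output. Treat the weights in decreasing order.

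- For an input, add $W^*-W$ to $\xi$ if $\xi\ge W$.
- For a gate, subtract $2W+W^*$ if $\xi\ge2W$, then subtract $W$ if $\xi\ge W$, and then add $W^*$.

When a gate is reached, all higher base-4 digits are zero and its own digit is the sum of its two inputs. The operations erase this digit, and add $W^*$ exactly when the gate has value 1. At the end $\xi=\chi(m)$.

*Step 4: selection.* For a large integer $T$ put

$$\Pi(\xi,\eta)=\bigl(\xi,\ \eta+T-T\sigma(\xi-\tfrac12)\bigr),\qquad \Xi=\Psi^{-1}\Pi\Psi .$$

Among the cells with $|m|\le C_0$, the bijection $\Xi$ fixes those with $\chi=1$ pointwise. It moves the others by at least $T-2C$, hence out of the disc $|z|\le R+1$. On this disc, therefore,

$$M_1(\Xi^{-1}z)=\sum_m\chi(m)\,M_0(z-m).$$

For small $\delta$ this is the required shear sum. ∎

## 6. SYSTEMS OF RANK AT LEAST TWO

We need an intermediate kind of process. A *plane process* has a state $z\in\mathbb R^2$ starting at $0$, and finitely many steps of two kinds, with rational data.

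(P1) Pay a quadratic polynomial in $z$, and apply an invertible affine map to $z$.

(P2) Choose a decision $v$, whose range is either $\mathbb R$ or $[0,\infty)$. Pay $\frac12\gamma v^2+v\,s^{T}z$ and move to $z+dv$. Here $\gamma\ge0$ and $s^{T}d=0$.

The total cost is a quadratic polynomial $I(v)$ in the vector of all decisions, which ranges over a cone.

**Condition 1.** On this cone the homogeneous quadratic part of $I$ is at least $|v|^2/C$, for a known bound $C$.

**Theorem 3.** *Let $A$ be nonsingular and $\rho\ge2$. Then Problem 1 is CLS-complete.*

*Proof.* Membership follows from Fact 2. For hardness, take $F,L,\varepsilon$ as in Fact 1 and construct $G$ and $\Omega$ by Theorem 2. By Lemmas 2 and 4 stated later, we can construct a plane process satisfying Condition 1, each stationary point of which yields an $\varepsilon/2$-stationary point $\bar z$ of $G$ on $\Omega$. Then $\pi(\bar z)$ is $\varepsilon$-stationary for $F$. By Lemma 5, finding a stationary point of this process reduces to Problem 1. ∎

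We turn to the lemmata. A *spline* will be a continuously differentiable, piecewise polynomial function with rational data, of degree at most four, and of degree at most two on its unbounded pieces.

**Lemma 2.** *Given a shear sum $G$, a square $\Omega$ and $\tau>0$, one can construct a number $\tau_1\in(0,1]$ and a function*

$$E(w)=\sum_{k=-1}^{K}\bigl[\tfrac12\gamma_kw_k^2+h_k^{(1)}(\xi_k)+h_k^{(2)}(\eta_k)\bigr],\qquad z_k=\sum_{i\le k}d_iw_i,\tag{6.1}$$

*with $\gamma_k\ge0$ and splines $h_k^{(1)},h_k^{(2)}$, such that*

i) $E(w)\ge|w|^2-C$;

ii) *if $|\nabla E(w)|\le\tau_1(1+|w|)$, the point $\bar z$ of $\Omega$ nearest to $z_0$ is $\tau$-stationary for $G$.*

*Proof.* Let $z_0=(w_{-1},w_0)$, and charge $\frac\lambda2|z_0-\bar z|^2$. This is a sum of splines in $\xi_0$ and $\eta_0$. Charge also the terms $h_k(\xi_k)$ of (5.1). If $\Phi_k$ adds $g(\xi)$ to $\eta$, take $d_k=(\delta,1)$ and charge

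$$\lambda\Bigl[\tfrac12w_k^2-w_k\int_0^1g(\xi_{k-1}+s\delta w_k)\,ds+\tfrac12g(\xi_{k-1})^2\Bigr].\tag{6.2}$$

For the other kind of shear, exchange the coordinates. Call the total $E_\delta$. For $\delta>0$ the middle term in the bracket is $-[\hat g(\xi_k)-\hat g(\xi_{k-1})]/\delta$, where $\hat g'=g$. So $E_\delta$ has the form (6.1). All its splines except the initial penalty have bounded derivatives, and i) follows when $\lambda\ge8$.

Consider first $\delta=0$. Then (6.2) equals $\frac\lambda2e_k^2$, where $e_k=w_k-g(\xi_{k-1})$. The change of variables from $w$ to $(z_0,e)$ is triangular, and its Jacobian and inverse Jacobian are bounded by $C$. In these variables

$$E_0=\tfrac\lambda2|z_0-\bar z|^2+\tfrac\lambda2|e|^2+G(z_0,e),$$

where $G(z,0)=G(z)$ and the gradient of $G(z,e)$ is bounded by $C$ and $C$-Lipschitz. If $|\nabla E_0(w)|\le1/\lambda$, it follows that $|e|$ and $|z_0-\bar z|$ are at most $C/\lambda$, and that

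$$|\lambda(z_0-\bar z)+\nabla G(\bar z)|\le C/\lambda .$$

The vector $z_0-\bar z$ is an outward normal to $\Omega$ at $\bar z$. So $\bar z$ is $\tau$-stationary if $\lambda$ is large. Fix such a $\lambda$.

For $0\le\delta\le1$, the derivative of (6.2) in $w_k$ is $\lambda[w_k-g(\xi_k)]$, and its derivative in $\xi_{k-1}$ is at most $C(1+|w_k|)$ in modulus. Descending induction on $k$ gives

$$|w|\le C\,(1+|\nabla E_\delta(w)|),$$

with $C$ independent of $\delta$. For small $\tau_1$, the hypothesis of ii) therefore implies $|w|\le C$. On this ball $|\nabla E_\delta-\nabla E_0|\le C\delta$. Taking $\delta$ and $\tau_1$ small, we get $|\nabla E_0(w)|\le1/\lambda$. ∎

We next define the functions that a plane process can imitate. A *fold function* is given by a formula built from quadratic polynomials in one variable by the following rules.

(F1) Add two fold functions.

(F2) Replace $h(\xi)$ by $h(a\xi+a_0)$, where $a\ne0$.

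(F3) If $h'(0)=0$, replace $h(\xi)$ by $h(\xi_+-\kappa\xi)$, where $\kappa\in\{0,\frac12\}$.

Rule (F3) produces $h(\xi_+)$ or $h(|\xi|/2)$. A fold function has a continuous derivative with Lipschitz constant at most $C$. Constant multiples of fold functions are fold functions. So are all piecewise quadratic splines, being combinations of quadratics and functions $(\xi-a)_+^2$.

**Lemma 3.** *Given a spline $h$ and $\tau>0$, one can construct a fold function whose derivative is within $\tau$ of $h'$ on the whole line.*

*Proof.* Here approximation means approximation of derivatives. We first treat continuously differentiable piecewise polynomials of degree $d\le4$ on a given bounded interval, by induction on $d$. The case $d=2$ is exact.

For $d=3,4$ it suffices to approximate $\xi^d$ and $\xi_+^d$. Given an approximation $f$ of the first, subtract the small term $f'(0)\xi$ and apply (F3) to get the second. By (F2) and the induction hypothesis, it remains to approximate the Bernoulli polynomial of degree $d$ on $[0,1]$.

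Its extension $\varphi$ with period 1 is continuously differentiable, and satisfies

$$\varphi(\xi)+\varphi(\xi+\tfrac12)=2^{1-d}\varphi(2\xi),\qquad \varphi(-\xi)=(-1)^d\varphi(\xi).$$

Put $\psi(\xi)=\frac12[\varphi(\xi)-\varphi(\xi+\frac12)]$. The pieces of $\psi$ have degree at most $d-1$, and

$$\varphi(\xi)=\sum_{j=0}^{l-1}2^{-dj}\psi(2^j\xi)+2^{-dl}\varphi(2^l\xi).\tag{6.3}$$

The derivative of the last term is $O(4^{-l})$. So we need only approximate $\psi$ on $[0,2^l]$ by a short formula.

Let $\psi_0(\xi)=\psi(\xi)$ for $d=4$, and $\psi_0(\xi)=\psi(\xi-\frac14)$ for $d=3$. This function is even about every multiple of $\frac12$. By induction it has an approximation $f_0$ on $[0,\frac12]$. Subtracting a small quadratic, we make $f_0'$ vanish at both ends. Put

$$f_{i+1}(\xi)=f_i\bigl(2^{i-1}-|\xi-2^{i-1}|\bigr).$$

Inductively, $f_i'$ vanishes at $0$ and $2^{i-1}$, so this step is allowed by (F2) and (F3). It doubles the interval of approximation, keeps the error, and uses $f_i$ only once. This completes the induction on $d$.

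Finally let $h$ be a spline. After subtracting a piecewise quadratic spline, we may assume that $h'=0$ outside an interval $(a,a_1)$. Approximate $h$ on $[a,a_1]$ and make the derivative vanish at both ends as before. Then compose with the projection onto $[a,a_1]$, which takes two uses of (F3). ∎

**Lemma 4.** *Given $E$ and $\tau_1$ as in Lemma 2, one can construct a plane process satisfying Condition 1, whose decisions include $w$, such that $|\nabla E(w)|\le\tau_1(1+|w|)$ at every stationary point.*

*Proof.* By Lemma 3, replace the splines in (6.1) by fold functions. We obtain $\tilde E$ with $|\nabla\tilde E-\nabla E|\le\tau_1/2$ everywhere. Keep the steps $z\mapsto z+d_kw_k$, with $w_k\in\mathbb R$ and cost $\frac12\gamma_kw_k^2$. Each term $h(\xi)$ will be replaced by a sequence of steps, called the *block* of $h$. For a term $h(\eta)$, exchange the coordinates before and after the block.

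*Gates.* A *gate* of stiffness $\nu$ has two decisions $v^+,v^-\ge0$. Its cost is the left side of

$$\tfrac\nu2\bigl[(v^+-\xi)^2+(v^-+\xi)^2-\xi^2\bigr]\ \ge\ \tfrac\nu2\bigl[(v^+-\xi_+)^2+(v^--(-\xi)_+)^2\bigr].\tag{6.4}$$

The inequality is checked separately for each sign of $\xi$. The gate leaves $\xi$ unchanged. An *opening* gate adds $v^+$ to $\eta$, and a *closing* gate subtracts $\xi+v^-$ from $\eta$. Both consist of steps (P1) and (P2). We call a gate *exact* when $v^+=\xi_+$ and $v^-=(-\xi)_+$. It then costs nothing, and adds or subtracts $\xi_+$.

*Blocks.* The block of a quadratic polynomial simply pays it. For (F1), concatenate the two blocks. For (F2), apply $\xi\mapsto a\xi+a_0$, then the block of $h$, then the inverse map. For (F3), use the following seven operations:

1. $\eta\mapsto\delta\eta$;
2. an opening gate;
3. $(\xi,\eta)\mapsto(\eta-\kappa\xi,\ \xi)$;
4. the block of $h$;
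5. the inverse of operation 3;
6. a closing gate;
7. $\eta\mapsto\eta/\delta$.

A block has *depth* $j$ if it lies inside $j$ other blocks of type (F3). At depth $j$, both gates have stiffness $\nu=\Lambda^{j+1}$. Thus inner gates are stiffer than outer ones.

We shall choose $\delta\le1$ small and then $\Lambda$ large. Bounds written $C_1$ depend on neither. Bounds written $C_2$ may depend on $\delta$ but not on $\Lambda$. Put $m=1+|w|$.

*Condition 1.* Suppose that all gates are exact. Then every block restores the state, and operation 4 begins at $(\xi_+-\kappa\xi+\delta\eta,\ \xi)$. Hence all states are bounded by $C_1m$. The argument of each quadratic polynomial is within $C_1\delta m$ of its value in the formula for $\tilde E$, so the total cost is within $C_1\delta m^2$ of $\tilde E(w)$.

In general, let $e$ be the vector of all deviations $v^+-\xi_+$ and $v^--(-\xi)_+$. The states and decisions are $C_2$-Lipschitz functions of $(w,e)$. By (6.4),

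$$I\ \ge\ \tilde E(w)-C_1\delta m^2-C_2|e|\,(m+|e|)+\tfrac\Lambda2|e|^2 .$$

By Lemma 2 i), this is at least $\frac14(|w|^2+|e|^2)-C$ for small $\delta$ and large $\Lambda$. Hence $I(v)\ge|v|^2/C-C$ on the cone. Condition 1 follows by scaling $v$.

*Stationary gates.* Now fix a stationary point. At any moment of the process, let $(p,q)$ be the gradient of the remaining cost with respect to the state, the later decisions being held fixed. We count a gate as one step. Define

$$Y(\xi,q)=(\xi-q/\nu)_+,\qquad K(\xi,q)=\nu\,[\xi_+-Y(\xi,q)].$$

The function $K$ is $\nu$-Lipschitz in $\xi$ and vanishes at $q=0$. Its slope in $q$ is 1 for $q<\nu\xi$ and 0 for $q>\nu\xi$.

Let $(p,q)$ be the gradient just after a gate. Stationarity gives $v^+=Y(\xi,q)$ and $v^-=(-\xi)_+$ at an opening gate. It gives $v^+=\xi_+$ and $v^-=(q/\nu-\xi)_+$ at a closing gate. The $\xi$-derivative of the gate's cost is $\nu(\xi-v^++v^-)$. We obtain the following table.

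| gate | change of $\eta$ | gradient before the gate |
|---|---|---|
| opening | $Y(\xi,q)$ | $(p+K(\xi,q),\ q)$ |
| closing | $-Y(\xi,q)-q/\nu$ | $(p-K(\xi,q),\ q)$ |

The same function $K$ occurs in both rows, with opposite signs. This cancellation is what prevents false stationary points.

Let $Z$ and $P$ be the largest norms of a state and of a gradient. Since $|K(\xi,q)|\le|q|$, backward recursion gives $P\le C_2(1+Z)$. Each gate changes $\eta$ by the exact amount up to $2P/\Lambda$, so $Z\le C_1m+C_2P/\Lambda$. For large $\Lambda$ we conclude that

$$Z\le C_1m,\qquad P\le C_2m.\tag{6.5}$$

*Stationary blocks.* We claim that a block of $h$ at depth $j$, entered at $(\xi,\eta)$, has two properties.

(a) It restores the state up to $C_2m\Lambda^{-j-1}$.

(b) The gradient at its entrance minus that at its exit equals $(h'(\xi),0)$, up to $(C_1\delta+C_2/\Lambda)m$.

We use induction on the formula, and write $\approx$ for equality up to an error of the size in (b). Each rule multiplies the bounds by at most a factor of the same kind, fixed in advance, so they remain of the stated form. The claim is exact for a quadratic polynomial. It passes through (F1) and (F2) by addition and the chain rule, since the derivatives are Lipschitz.

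Consider (F3). The inner block has depth $j+1$. So the closing gate is entered with a first coordinate $\tilde\xi$ satisfying

$$\nu\,|\tilde\xi-\xi|\le C_2m/\Lambda.\tag{6.6}$$

By the table and (6.5), the two gates' changes of $\eta$ cancel up to $C_2m/\nu$. This proves (a).

Let $(p,q)$ be the gradient just after the closing gate. Let $(\Delta_1,\Delta_2)$ be the gradient before operation 3 minus that after operation 5. The inner block is entered with first coordinate

$$X=\delta\eta+Y(\xi,q+\Delta_2)-\kappa\xi\ \approx\ \xi_+-\kappa\xi ,$$

and by induction $(\Delta_1,\Delta_2)\approx(-\kappa h'(X),\,h'(X))$. By the table, the whole block adds to the gradient the vector

$$\bigl(\Delta_1+K(\xi,q+\Delta_2)-K(\tilde\xi,q),\ \ \delta\Delta_2\bigr).\tag{6.7}$$

The second component is $\approx0$, because $|h'(X)|\le C_1m$. By (6.6) we may replace $\tilde\xi$ by $\xi$ in the first. Moreover $K(\xi,q+\Delta_2)-K(\xi,q)=\theta\Delta_2$ for some $\theta\in[0,1]$. The first component is therefore

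$$\approx(\theta-\kappa)\,h'(\xi_+-\kappa\xi).$$

If $|\xi|>P/\nu$, then $\theta=1$ for $\xi>0$ and $\theta=0$ for $\xi<0$, and this expression is the derivative of $h(\xi_+-\kappa\xi)$. If $|\xi|\le P/\nu$, both the expression and that derivative are $\approx0$, since $h'(0)=0$. This proves (b).

The derivative of $I$ in $w_k$ is $\gamma_kw_k$ plus the scalar product of $d_k$ with the gradient after that step. Applying (a) and (b) to the outermost blocks gives $0=\nabla_wI\approx\nabla\tilde E(w)$. For small $\delta$ and large $\Lambda$ the error is at most $\tau_1m/2$, and the lemma follows. ∎

**Lemma 5.** *Let $A$ be nonsingular and $\rho\ge2$. Given a plane process satisfying Condition 1, one can construct an instance of Problem 1, any solution of which yields a stationary point of $I$ in polynomial time.*

*Proof.* Take $x_0=0$ and restrict (2.1) to the controllable subspace. We may then assume that $n=\rho$. Call $A+bk^{T}$ a *positive feedback* if $1+k^{T}A^{-1}b>0$, that is, if its determinant has the sign of $\det A$.

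*Step 1.* Every rational matrix of positive determinant is a product of a bounded number of positive feedbacks. To see this, use companion coordinates. The positive feedbacks are then the maps

$$(y_1,\dots,y_n)\mapsto\Bigl(y_2,\dots,y_n,\ \sum_im_iy_i\Bigr)$$

in which $m_1$ has a prescribed sign. Let $S$ be the one with $m=(\pm1,0,\dots,0)$, so that $S^{2n}$ is the identity. The others are $SU$, where $U$ replaces $y_1$ by any linear form in which $y_1$ has a positive coefficient. The products

$$S^{2n-j-1}(SU)S^j=S^{-j}US^j,\qquad 0\le j<n,$$

include all additions of a multiple of one coordinate to another, and all positive scalings of a coordinate. Gaussian elimination gives the assertion.

*Step 2.* Absorb the affine maps (P1) into a moving frame. The plane process becomes $z_{k+1}=z_k+d_kv_k$, $z_0=0$. Its costs are quadratics in the states and terms $\frac12\gamma_kv_k^2+v_k(s_k^{T}z_k+c_k)$, still with $s_k^{T}d_k=0$. Add a small $\delta>0$ to each $\gamma_k$. Replace each vanishing $d_k$ by a nonzero vector of norm at most $\delta$ orthogonal to $s_k$. The coefficients of the new cost $I_\delta$ are within $C\delta$ of those of $I$.

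Regard the plane as a coordinate subspace of $\mathbb R^n$. Choose nonsingular rational matrices $T_k$ with $T_kd_k=A^{-1}b$. Since $n\ge2$, the sign of $\det T_k$ is free, and we arrange that $T_{k+1}(AT_k)^{-1}$ has positive determinant.

Represent step $k$ by one stage of (2.1) with decision $v_k$, ignoring the bound $|u_t|\le1$ for now. This stage takes $T_kz_k$ to $AT_kz_{k+1}$. Give it the cost of step $k$, reading $z_k$ from the first two coordinates of $T_k^{-1}x$. Follow it by *link* stages, one for each factor $A+bk_t^{T}$ of $T_{k+1}(AT_k)^{-1}$ given by Step 1. A link has a free decision and the cost

$$\tfrac\mu2e_t^2,\qquad e_t=u_t-k_t^{T}x_t .$$

A last link with $k_t=0$ also carries the terminal cost. The vector $u$ is an invertible linear function of $(v,e)$, and the total cost is

$$\hat I=I_\delta(v)+V(v,e)+\tfrac\mu2|e|^2,\tag{6.8}$$

where $V$ is a quadratic polynomial, independent of $\mu$, with $V(v,0)=0$. For small $\delta$ and large $\mu$, Condition 1 holds for $\hat I$.

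*Step 3.* We bring the cost into the form (2.2). Consider a stage with terms $\frac12\gamma u_t^2+u_t\,s^{T}x_t$. Choose a symmetric matrix $W$ with $A^{T}Wb=s$. Then

$$u_t\,s^{T}x_t=\tfrac12x_{t+1}^{T}Wx_{t+1}-\tfrac12x_t^{T}A^{T}WAx_t-\tfrac12(s^{T}A^{-1}b)\,u_t^2 .$$

The cross term disappears, and $r_t=\gamma-s^{T}A^{-1}b$. For a stage representing step $k$ we have $s^{T}A^{-1}b=s_k^{T}d_k=0$, so $r_t>0$. For a link, $r_t=\mu(1+k_t^{T}A^{-1}b)>0$.

*Step 4.* Restrict the nonnegative decisions to $[0,2R]$ and the free ones to $[-R,R]$. Dividing decisions and states by $R$, and translating them, turns these intervals into $[-1,1]$. This preserves (2.1) and the form (2.2), so we have an instance of Problem 1.

Take an extremal, expressed in the unscaled variables. Since $0$ is admissible, $u^{T}\nabla\hat I(u)\le0$. Condition 1 then gives $|u|\le C$, independently of $R$. For large $R$ the new bounds are inactive, and $u$ is stationary for $\hat I$ on the cone.

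By (6.8), $|e|\le C(1+|v|)/\mu$. Hence $v$ is $\omega(1+|v|)$-stationary for $I$, where $\omega$ can be made as small as we please by choosing $\delta$ and then $\mu$. Multiplying the stationarity conditions by $v$ and using Condition 1 for $I$, we bound $|v|$ in terms of the data of $I$ alone.

Let $\mathcal Z$ be the set of nonnegative decisions that vanish at $v$. Consider the linear system in $v^*$ consisting of the cone constraints and

$$v_i^*=0,\ \ \partial_iI(v^*)\ge0\quad(i\in\mathcal Z),\qquad \partial_iI(v^*)=0\quad(i\notin\mathcal Z).$$

For small $\omega$, the point $v$ satisfies it within the tolerance of Fact 3. An exact solution can therefore be computed, and it is a stationary point of $I$. ∎

## 7. COUNTER-EXAMPLE

The nonsingularity of $A$ cannot be omitted from Theorem 3, unless every problem in CLS has a polynomial algorithm. Consider

$$x^{(1)}_{t+1}=u_t,\qquad x^{(2)}_{t+1}=x^{(1)}_t .$$

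Here $\rho=2$, but $x_t=(u_{t-1},u_{t-2})$ for $t\ge2$, so the cost (2.2) couples only consecutive decisions. By [8], a quadratic whose interaction graph is a forest can be minimized over a box in strongly polynomial time. The minimizer is an extremal.

**Remark.** Theorem 1 uses $r_t>0$, which makes $u_t$ a continuous function of the costate. If some $r_t$ are negative, as in the example of [3], the stationarity condition has several branches and the shooting argument fails. We have not determined the complexity of finding a stationary point in that case when $\rho=1$.
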